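\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Spec}{Spec}

\begin{document}

\title{Sharp metric entropy of Fourier ratio classes on ${\mathbb Z}_N$\\ in $L^p$ and in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the metric entropy of the class of unit-energy signals on $\Z_N$ with Fourier ratio between $r$ and $2r$. The result holds in every normalized $L^p$ norm, $1\le p\le\infty$, at every scale $\epsilon$ below an absolute constant, and its constants are independent of $N$, $r$, $\epsilon$ and $p$. With $k=r^2/\epsilon^2$, the entropy has order
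$$
k\log(eN/k)\,\min\{p,\log(eN/k)\}
$$
for $k\le N$, and order $N\log(ek/N)$ for $k\ge N$. In the uniform norm we also find the order at all larger scales, up to a fixed fraction of the diameter of the class.

The case $p=2$ answers a question of Iosevich, Hovhannisyan, Keyshams and Vagharshakyan. The main new ingredient is the lower bound for large $p$. It shows that both logarithms in the Maurey--Carl covering estimate are necessary for the Fourier matrix of any order, and it rests on a Chang-type inequality for random sets of frequencies.
\end{abstract}

\section{Introduction}

For a nonzero signal $f:\Z_N\to\C$, the discrete Fourier transform and the Fourier ratio are
$$
\widehat f(m)=N^{-1/2}\sum_{x\in\Z_N}e^{-2\pi i xm/N}f(x),
\qquad
FR(f)=\frac{\|\widehat f\|_{\ell^1}}{\|\widehat f\|_{\ell^2}}.
$$
The number $FR(f)^2$ lies between $1$ and $N$ and serves as a stable substitute for the number of active frequencies. Its role in trigonometric approximation is studied in \cite{AldalehEtAl}, and its role in recovery and learning in \cite{BIN}. Burstein, Iosevich and Krause \cite{BIK} have recently proved uniform sampling estimates for all signals with bounded Fourier ratio.

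Iosevich, Hovhannisyan, Keyshams and Vagharshakyan \cite{IHKV} estimated the covering numbers $N_\epsilon$ of the layer
$$
C_2(r)=\left\{f:\Z_N\to\C:\ \|f\|_{\ell^2}=1,\quad r\le\|\widehat f\|_{\ell^1}\le2r\right\},
\qquad 1\le r\le\sqrt N.
$$
Their main theorem states that, for $\epsilon$ below an absolute constant,
\begin{equation}\label{old}
c\,r^2\log\frac{eN}{r^2}
\le\log N_\epsilon(C_2(r),\ell^2)
\le C\,\frac{r^2}{\epsilon^2}\left(\log\frac{eN}{r^2}+\log\frac C\epsilon\right),
\end{equation}
and they ask for the correct dependence on $\epsilon$.

We answer this question for the whole family of distances
$$
d_p(f,g)=N^{\frac12-\frac1p}\|f-g\|_{\ell^p},\qquad1\le p\le\infty.
$$
These increase with $p$, and $d_2$ is the distance in \eqref{old}. Write
$$
H_p(r,\epsilon)=\log N_\epsilon(C_2(r),d_p),\qquad k=\frac{r^2}{\epsilon^2}.
$$
We prove that, for $0<\epsilon\le\epsilon_0$ and $1\le p\le\infty$,
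\begin{equation}\label{new}
H_p(r,\epsilon)\asymp
\begin{cases}
k\log\dfrac{eN}{k}\,\min\left\{p,\log\dfrac{eN}{k}\right\},&k\le N,\\[3mm]
N\log\dfrac{ek}{N},&k\ge N.
\end{cases}
\end{equation}
Here $\epsilon_0$ and the implied constants are absolute. The $d_\infty$-diameter of $C_2(r)$ is of order $r$, so scales larger than $1$ also matter in the uniform norm. There we obtain
\begin{equation}\label{new-large}
H_\infty(r,\epsilon)\asymp k\log\frac{eN}{k}\,\log\frac{eN}{r^2},
\qquad1\le\epsilon\le\epsilon_0r.
\end{equation}

Neither side of \eqref{old} is sharp in general. At $\epsilon=r/\sqrt N$ its two sides have orders $r^2\log(eN/r^2)$ and $N\log(eN/r^2)$, while the true order is $N$. Also, pointwise accuracy costs one more logarithm than mean-square accuracy. For fixed small $\epsilon$ and $r\le N^{1/3}$, we have $H_2\asymp r^2\log N$ and $H_\infty\asymp r^2\log^2N$.

Part of \eqref{new} and \eqref{new-large} is accessible by known methods. For $p=2$ the Fourier transform is an isometry, and \eqref{new} says that the layer has the same entropy order as the $\ell^1$ ball of radius $r$, which Sch\"utt \cite{Schutt} determined. The upper bounds in \eqref{new} come from Maurey's empirical method, as developed by Carl \cite{Carl} and used for Fourier matrices by Rudelson and Vershynin \cite{RV}. The upper bound in \eqref{new-large} uses the exponential-weights covering argument of Zhang \cite{Zhang}, with a relative entropy estimate that is essentially \cite[Lemma 2.3]{BIK}. We include short proofs of these upper bounds.

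The new content is the lower bound for growing $p$, and in particular for $p=\infty$. Comparison with $p=2$ gives only $k\log(eN/k)$. On the group ${\mathbb F}_2^n$, a squared logarithm can be obtained at a fixed scale by counting subspaces, which also drive the lower bound of \cite{BLLMR} for subsampled Walsh matrices. A cyclic group has very few subgroups. To our knowledge, the sharp order in the uniform norm was not previously known on $\Z_N$, even for the unit ball of the Wiener algebra.

Our argument uses no arithmetic structure. To each set $S$ of $K$ frequencies we attach a polynomial with spectrum $S$, and a probability density supported where that polynomial is large. Such level sets are analogues of Ruzsa's niveau sets; see \cite{Green}. For most other sets $S'$, only a small proportion of $S'$ lies in the large spectrum of this density. The difficulty is to show that this small proportion contributes little. For dissociated $S'$ this follows from Chang's lemma \cite{Chang}, but dissociated sets have at most $\log_2N$ elements. We prove a substitute for random sets that remains useful up to size $cN$, in the spirit of Bourgain's $\Lambda(p)$ theorem \cite{Bourgain}.

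The proof of that substitute counts the possible subsets of large spectra, and it combines several existing ideas. Lee \cite{Lee} used mirror descent to describe large spectra. Capped exponential weights appear in \cite{BHK}. Encoding a set by a short record of corrections goes back to Kleitman and Winston \cite{KW}, and records of entropic descent are counted in \cite{BIK} to prove sampling estimates.

The results are arranged as follows. Lemma \ref{differences} replaces the layer by a convex body, Lemma \ref{volume} treats very small scales, and Lemma \ref{coverings} gives the upper bounds. The inequality for random frequency sets is Lemma \ref{regular}, and the separated families are built in Lemma \ref{greedy}. Theorem \ref{main} contains \eqref{new} and \eqref{new-large}. Section \ref{consequences} gives consequences for the Wiener algebra, for other groups and for sampling.

\section{Definitions}

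Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. As in \cite{IHKV}, $N_\epsilon({\mathcal F},d)$ is the least number of closed balls of radius $\epsilon$, centered in ${\mathcal F}$, that cover ${\mathcal F}$. A cover by $n$ balls of radius $\epsilon/2$ with arbitrary centers implies $N_\epsilon\le n$.

Let $\mu$ be the uniform probability measure on $\Z_N$. The norms $\|\cdot\|_{L^p}$ refer to $\mu$, and the norms $\|\cdot\|_p$ to counting measure. Put
$$
\chi_m(x)=e^{2\pi imx/N},\qquad Ta=\sum_{m\in\Z_N}a_m\chi_m\quad(a\in\C^N).
$$
Since $T\widehat f=\sqrt Nf$, the Fourier transform identifies $(C_2(r),d_p)$ with
$$
A(r)=\left\{a\in\C^N:\ \|a\|_2=1,\quad r\le\|a\|_1\le2r\right\},
$$
equipped with the norm $\|Ta\|_{L^p}$. We also use the convex set
$$
Q(r)=\left\{a\in\C^N:\ \|a\|_1\le r,\quad\|a\|_\infty\le1/r\right\}.
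$$

For $B>1$, let
$$
{\mathcal D}_B=\left\{w:\Z_N\to[0,B]:\ \int w\,d\mu=1\right\}.
$$
For $w\in{\mathcal D}_B$ and $\rho>0$, define
$$
\widetilde w(m)=\int w\chi_m\,d\mu,\qquad
\Spec_\rho(w)=\{m:\ |\widetilde w(m)|\ge\rho\}.
$$
Then $|\widetilde w(m)|\le1$, and Parseval's identity gives
\begin{equation}\label{parseval}
\sum_m|\widetilde w(m)|^2\le B,\qquad|\Spec_\rho(w)|\le B\rho^{-2}.
\end{equation}
Finally, let $\Theta=\{1,i,-1,-i\}$. For each $z\in\C$ there is $\theta\in\Theta$ with $\re(\theta z)\ge|z|/\sqrt2$.

\section{Auxiliary results}

In the first three lemmas, $1\le r\le\sqrt N$ and $k=r^2/\epsilon^2$.

\begin{lemma}\label{differences}
We have $Q(r)\subset A(r)-A(r)$. Hence $Q(r)$ can be covered by $\exp(2H_p(r,\epsilon))$ balls of radius $2\epsilon$ in the norm $\|Ta\|_{L^p}$.
\end{lemma}

\begin{proof}
Let $a\in Q(r)$, and start from the vector with coordinates $|a_m|/2$. Its squared $\ell^2$ norm is at most $\|a\|_1\|a\|_\infty/4\le1/4$. Fix a set $I$ of $\lceil r^2\rceil\le\min\{N,2r^2\}$ indices, and increase the coordinates in $I$ continuously to $1/r$. The final vector has $\ell^2$ norm at least $1$. On the way we therefore meet a vector $u$ with $\|u\|_2=1$ and $|a_m|/2\le u_m\le1/r$ for all $m$. It satisfies
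$$
r\le\frac{\|u\|_2^2}{\|u\|_\infty}\le\|u\|_1\le\frac r2+|I|^{1/2}\le\frac r2+\sqrt2\,r\le2r.
$$
Since $|a_m|\le2u_m$, we can write $a_m=a_m'-a_m''$ with $|a'_m|=|a''_m|=u_m$. Then $a',a''\in A(r)$. For the second assertion, use as centers the differences of pairs of points of an $\epsilon$-net for $A(r)$.
\end{proof}

\begin{lemma}\label{volume}
If $k\ge225N$, then $H_p(r,\epsilon)\ge\frac N4\log(k/N)$ for all $1\le p\le\infty$.
\end{lemma}

\begin{proof}
It suffices to treat $p=1$. The set $Q(r)$ contains the polydisc of radius $r/N$, whose volume is $(\pi r^2/N^2)^N$. The unit $\ell^1$ ball of $\C^N$ has volume $(2\pi)^N/(2N)!$. The matrix $N^{-1/2}T$ is unitary, and $\|Ta\|_{L^1}=N^{-1/2}\|N^{-1/2}Ta\|_1$. Thus the ball $\{a:\|Ta\|_{L^1}\le2\epsilon\}$ has volume
$$
(4\epsilon^2N)^N\frac{(2\pi)^N}{(2N)!}\le\left(\frac{2\pi e^2\epsilon^2}{N}\right)^N.
$$
By Lemma \ref{differences} and $2e^2<15$,
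$$
\exp(2H_1(r,\epsilon))\ge\left(\frac{k}{15N}\right)^N\ge\left(\frac kN\right)^{N/2}.
$$
\end{proof}

Let $\Omega=\Z_N\times\Theta$. For $t\ge1$, the number of multisets of at most $\lceil t\rceil$ elements of $\Omega$ is $e^{\Lambda(t)}$, where
$$
\Lambda(t)=\log\binom{4N+\lceil t\rceil}{\lceil t\rceil}.
$$
The inequality $\binom nj\le(en/j)^j$, used with $j=\lceil t\rceil$ and with $j=4N$, gives
\begin{equation}\label{multisets}
\Lambda(t)\le C\min\left\{t\log\left(e+\frac Nt\right),\ N\log\left(e+\frac tN\right)\right\}.
\end{equation}

\begin{lemma}[Three coverings]\label{coverings}
Let $0<\epsilon\le r$ and $\beta=\log(e+N/k)$. Then
\begin{align}
H_p(r,\epsilon)&\le\Lambda(Cpk)\qquad(1\le p<\infty),\label{up1}\\
H_\infty(r,\epsilon)&\le\Lambda(C\beta k)+\Lambda(2k),\label{up2}\\
H_\infty(r,\epsilon)&\le\Lambda\left(144\,k\log(4N/r^2)\right).\label{up3}
\end{align}
\end{lemma}

\begin{proof}
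For a probability vector $\nu$ on $\Omega$, put $G_\nu=\sum_{(m,\theta)}\nu(m,\theta)\,\theta\chi_m$. Given $a\in A(r)$, define
$$
P(m,\theta)=\frac{\max\{\re(\overline\theta a_m),0\}}{3r}+\frac{\alpha}{4N}.
$$
The first terms sum to at most $\sqrt2\|a\|_1/(3r)<1$, so some $\alpha\in[0,1]$ makes $P$ a probability vector. We have
\begin{equation}\label{representation}
Ta=3r\,G_P,\qquad\|P\|_2\le\frac1{3r}+\frac1{2\sqrt N}\le\frac1r.
\end{equation}

To prove \eqref{up1}, let $\nu$ be the empirical distribution of $n$ independent samples from $P$. Hoeffding's inequality, applied to real and imaginary parts and integrated, gives
$$
\E|G_\nu(x)-G_P(x)|^p\le\left(C\sqrt{p/n}\right)^p
$$
for each $x$. Average over $x$ and take $n=\lceil Cpk\rceil$ with $C$ large. Some sample then satisfies $\|Ta-3rG_\nu\|_{L^p}\le\epsilon/10$. Thus $TA(r)$ is covered by $e^{\Lambda(Cpk)}$ balls of radius $\epsilon/10$ in $L^p$.

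To prove \eqref{up2}, we refine this cover for $p=\beta$. Suppose that $\|G\|_{L^\beta}\le1$. Round the real and imaginary parts of $G(x)/e$ toward zero to obtain a Gaussian integer $z(x)$. Then $\|G-ez\|_{L^\infty}\le\sqrt2\,e<5$. Since $|j|\le|j|^\beta$ for integers $j$,
$$
\sum_x\left(|\re z(x)|+|\im z(x)|\right)\le2\sum_x|G(x)/e|^\beta\le2Ne^{-\beta}\le2k.
$$
There are at most $e^{\Lambda(2k)}$ such functions $z$. After scaling, each $L^\beta$ ball of radius $\epsilon/10$ is covered by that many $L^\infty$ balls of radius $\epsilon/2$.

To prove \eqref{up3}, put $\rho=\epsilon/(6r)$ and $\eta=\rho/\sqrt2$, and write $D(P\|\nu)=\sum P\log(P/\nu)\ge0$. Start with the uniform distribution $\nu$. By Jensen's inequality and \eqref{representation},
$$
D(P\|\nu)\le\log(4N\|P\|_2^2)\le\log(4N/r^2).
$$
As long as $\|G_P-G_\nu\|_{L^\infty}>\rho$, choose $(x,\zeta)\in\Omega$ such that $h(m,\theta)=\re(\zeta\theta\chi_m(x))$ satisfies $\E_Ph-\E_\nu h\ge\eta$. Replace $\nu$ by $\nu e^{\eta h}/\E_\nu e^{\eta h}$. By Hoeffding's lemma, this changes $D(P\|\nu)$ by
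$$
-\eta\,\E_Ph+\log\E_\nu e^{\eta h}\le-\eta^2+\frac{\eta^2}2=-\frac{\rho^2}4.
$$
The process stops after at most $4\rho^{-2}\log(4N/r^2)=144\,k\log(4N/r^2)$ steps. At that point $\|Ta-3rG_\nu\|_{L^\infty}\le\epsilon/2$, and $\nu$ depends only on the multiset of chosen pairs $(x,\zeta)$.
\end{proof}

The rest of this section prepares the main lower bound. We need a version of exponential weights that never leaves ${\mathcal D}_B$, so that \eqref{parseval} applies at every step.

\begin{lemma}\label{potential}
Let $B>1$. To each function $U:\Z_N\to{\mathbb R}$ one can assign a number $\Psi(U)$ and a density $v_U\in{\mathcal D}_B$ so that $\Psi(0)\le1$ and
\begin{align}
\Psi(U+h)&\le\Psi(U)+\int hv_U\,d\mu+\|h\|_{L^\infty}^2
&&\text{for all }h:\Z_N\to[-1,1],\label{smooth}\\
\int Uw\,d\mu&\le\Psi(U)+\log B
&&\text{for all }w\in{\mathcal D}_B.\label{dual}
\end{align}
\end{lemma}

\begin{proof}
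Let $\Phi(u)=\int_{-\infty}^u\min\{e^y,B\}\,dy$, and set
$$
\Psi(U)=\min_{\lambda\in{\mathbb R}}\left(\lambda+\int\Phi(U-\lambda)\,d\mu\right).
$$
The expression in parentheses is convex and continuously differentiable in $\lambda$. Its derivative tends to $1-B<0$ at $-\infty$ and to $1$ at $+\infty$, so the minimum is attained. Fix a minimizer $\lambda_U$ and put $v_U=\Phi'(U-\lambda_U)$. The derivative vanishes at $\lambda_U$, so $v_U\in{\mathcal D}_B$. Taking $\lambda=0$ shows that $\Psi(0)\le\Phi(0)=1$.

The function $\log\Phi'$ is $1$-Lipschitz. Hence, for $|y|\le1$,
$$
\Phi(u+y)-\Phi(u)-y\Phi'(u)\le\Phi'(u)\left(e^{|y|}-1-|y|\right)\le\Phi'(u)y^2.
$$
Using $\lambda_U$ as a competitor in the definition of $\Psi(U+h)$ gives \eqref{smooth}. For $w\in{\mathcal D}_B$ we have, pointwise,
$$
(U-\lambda_U-\log B)\,w\le B\max\{U-\lambda_U-\log B,0\}\le\Phi(U-\lambda_U).
$$
Integration gives \eqref{dual}.
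\end{proof}

\begin{lemma}[Counting subsets of large spectra]\label{counting}
Let $B>1$ and $b=1+\log B$. Let $s\ge1$ be an integer, and put $\rho=\sqrt{40b/s}$. Denote by ${\mathcal J}_s$ the family of $s$-element sets that are contained in $\Spec_\rho(w)$ for some $w\in{\mathcal D}_B$. Then
$$
|{\mathcal J}_s|\le\left(14\sqrt{BN/s}\right)^s.
$$
\end{lemma}

\begin{proof}
We may assume $\rho\le1$, since otherwise ${\mathcal J}_s$ is empty. Let $(m_1,\dots,m_s)$ be any ordering of a member of ${\mathcal J}_s$, and let $w$ be a corresponding density. Starting from $U_0=0$, define labels $\theta_j\in\Theta\cup\{0\}$ and functions $U_j$ as follows. If
\begin{equation}\label{predicted}
m_j\in\Spec_{\rho/4}(v_{U_{j-1}}),
\end{equation}
set $\theta_j=0$. Otherwise choose $\theta_j\in\Theta$ with $\re(\theta_j\widetilde w(m_j))\ge\rho/\sqrt2$. In both cases put
$$
U_j=U_{j-1}+\frac\rho4\re(\theta_j\chi_{m_j}).
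$$

Let $t$ be the number of nonzero labels. Each of them increases $\int U_jw\,d\mu$ by at least $\rho^2/(4\sqrt2)$. By \eqref{smooth} and the failure of \eqref{predicted}, each of them increases $\Psi(U_j)$ by at most $\rho^2/16+\rho^2/16$. Thus \eqref{dual} yields
$$
\frac{t\rho^2}{4\sqrt2}\le b+\frac{t\rho^2}8.
$$
Since $\frac1{4\sqrt2}-\frac18>\frac1{20}$, we obtain $t\le20b/\rho^2=s/2$.

Now fix a sequence of labels with $t\le s/2$ nonzero entries, and count the tuples that receive it. The function $U_{j-1}$ is determined by the labels and by $m_1,\dots,m_{j-1}$, without reference to $w$. If $\theta_j=0$, then \eqref{predicted} and \eqref{parseval} leave at most $16B/\rho^2\le Bs$ choices for $m_j$. The number of tuples is therefore at most
$$
N^t\min\{N,Bs\}^{s-t}\le(NBs)^{s/2}.
$$
There are at most $5^s$ label sequences, and each member of ${\mathcal J}_s$ has $s!\ge(s/e)^s$ orderings. Hence $|{\mathcal J}_s|\le(5e\sqrt{BN/s})^s$, and $5e<14$.
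\end{proof}

\begin{lemma}[A Chang-type inequality for random sets]\label{regular}
Let $B>1$, $b=1+\log B$ and $1\le K\le N$. At least half of the $K$-element sets $S\subset\Z_N$ satisfy
\begin{equation}\label{chang}
\sum_{m\in J}|\widetilde w(m)|\le13\sqrt{b|J|}+\frac{42BK}{\sqrt N}
\qquad\text{for all }J\subset S\text{ and all }w\in{\mathcal D}_B.
\end{equation}
\end{lemma}

\begin{proof}
Choose $S$ uniformly at random. It contains a given $s$-element set with probability at most $(K/N)^s$. Put $s_0=42^2BK^2/N$. For an integer $s\ge s_0$, Lemma \ref{counting} shows that $S$ contains a member of ${\mathcal J}_s$ with probability at most
$$
\left(14K\sqrt{\frac B{sN}}\right)^s\le3^{-s}.
$$
Since $\sum_{s\ge1}3^{-s}=1/2$, at least half of the sets $S$ contain no member of any ${\mathcal J}_s$ with $s\ge s_0$.

Take such an $S$, and let $J\subset S$ and $w\in{\mathcal D}_B$. List the numbers $|\widetilde w(m)|$, $m\in J$, as $y_1\ge y_2\ge\cdots$. For $s\ge s_0$ we have $y_s<\sqrt{40b/s}$, so these terms sum to at most $2\sqrt{40b|J|}\le13\sqrt{b|J|}$. There are fewer than $s_0$ other terms. By Cauchy--Schwarz and \eqref{parseval}, they sum to at most $\sqrt{s_0B}=42BK/\sqrt N$.
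\end{proof}

The next lemma shows that, for $J=S$, the order of the first term in \eqref{chang} is attained on every frequency set.

\begin{lemma}\label{peaks}
Let $1\le q\le K$ be integers, let $B=24^q$, and let $S\subset\Z_N$ have $K$ elements. There are a polynomial $F=\sum_{m\in S}\omega_m\chi_m$ with all $|\omega_m|=1$ and a density $w\in{\mathcal D}_B$ such that
$$
\left|\int Fw\,d\mu\right|\ge\frac13\sqrt{qK}.
$$
\end{lemma}

\begin{proof}
Choose the $\omega_m$ independently and uniformly on the unit circle, and fix $x$. The variables $\re(\omega_m\chi_m(x))$ are independent and symmetric, with second moment $1/2$ and fourth moment $3/8$. A sum $Y$ of $n$ of them has $\E Y^2=n/2$ and $\E Y^4\le3(\E Y^2)^2$. The Paley--Zygmund inequality gives ${\mathbb P}(Y^2\ge n/4)\ge1/12$. By symmetry, ${\mathbb P}(Y\ge\sqrt n/2)\ge1/24$.

Split $S$ into $q$ blocks, each with at least $\lfloor K/q\rfloor\ge K/(2q)$ elements. The block sums are independent, so
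$$
{\mathbb P}\left(\re F(x)\ge\sqrt{qK/8}\right)\ge24^{-q}.
$$
Averaging over $x$, we find phases for which $E=\{x:\re F(x)\ge\sqrt{qK/8}\}$ has $\mu(E)\ge1/B$. Take $w={\mathbf 1}_E/\mu(E)$.
\end{proof}

\begin{lemma}[Greedy selection]\label{greedy}
There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Let $1\le q\le K$ be integers, let $B=24^q$, and suppose that $N/K\ge C_0B^2$. Then there are polynomials $F_1,\dots,F_n$, each a sum of $K$ distinct characters with unimodular coefficients, and densities $w_1,\dots,w_n\in{\mathcal D}_B$, such that
$$
\log n\ge c_0K\log\frac NK
$$
and, for $j\ne l$,
\begin{align}
\|F_j-F_l\|_{L^p}&\ge\frac1{144}\sqrt{qK}\qquad(q\le p\le\infty),\label{sepF}\\
\max_m|\widetilde w_j(m)-\widetilde w_l(m)|&\ge\frac16\sqrt{q/K}.\label{sepw}
\end{align}
\end{lemma}

\begin{proof}
Set
$$
\delta=500^{-2},\qquad C_0=(324e/\delta)^2,\qquad
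\tau=\frac1{18}\sqrt{q/K},\qquad s=\lfloor\delta K\rfloor+1.
$$
Call a $K$-element set \emph{regular} if it satisfies \eqref{chang}. We choose regular sets $S_1,S_2,\dots$ one at a time. Once $S_j$ is chosen, let $F_j$ and $w_j$ be given by Lemma \ref{peaks}, and put $\Gamma_j=\Spec_\tau(w_j)$. We require that
\begin{equation}\label{overlap}
|S_l\cap\Gamma_j|\le\delta K\qquad\text{for }j<l.
\end{equation}

By \eqref{parseval}, $|\Gamma_j|\le324BK$. The proportion of $K$-element sets that meet $\Gamma_j$ in more than $\delta K$ points is thus at most
$$
\binom{|\Gamma_j|}s\left(\frac KN\right)^s
\le\left(\frac{324eBK}{\delta N}\right)^s
\le\left(\frac KN\right)^{s/2},
$$
where the last step uses $N/K\ge C_0B^2$. By Lemma \ref{regular}, the selection can continue as long as fewer than $\frac12(N/K)^{s/2}$ sets have been chosen. Since $N/K\ge16$, we obtain
$$
n\ge\frac12\left(\frac NK\right)^{s/2}\ge\left(\frac NK\right)^{s/4}\ge\left(\frac NK\right)^{\delta K/4}
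$$
sets. This is the required count, with $c_0=\delta/4$.

Let $j<l$. We apply \eqref{chang} to $J=S_l\cap\Gamma_j$, and we use $|\widetilde w_j|<\tau$ on the rest of $S_l$. Since $1+\log B\le4.2q$, condition \eqref{overlap} gives
$$
\left|\int F_lw_j\,d\mu\right|
\le\sum_{m\in S_l}|\widetilde w_j(m)|
\le\tau K+13\sqrt{4.2\,q\delta K}+\frac{42BK}{\sqrt N}.
$$
Each of the three terms is at most $\sqrt{qK}/18$. For the second this follows from $13\sqrt{4.2}/500<1/18$, and for the third from $42B\sqrt{K/N}\le42/\sqrt{C_0}<1/18$. Comparing with Lemma \ref{peaks} for the indices $j$ and $l$, we find
$$
\left|\int(F_j-F_l)w_j\,d\mu\right|\ge\frac16\sqrt{qK},
\qquad
\left|\int F_l(w_l-w_j)\,d\mu\right|\ge\frac16\sqrt{qK}.
$$
If $p\ge q$ and $p'$ is the conjugate exponent, then $\|w_j\|_{L^{p'}}\le B^{1/p}\le24$. The first inequality and H\"older's inequality therefore give \eqref{sepF}. The left side of the second inequality is at most $K\max_m|\widetilde w_l(m)-\widetilde w_j(m)|$, which gives \eqref{sepw}.
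\end{proof}

\section{Main entropy theorem}

\begin{theorem}\label{main}
There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Let $N\ge1$, $1\le r\le\sqrt N$ and $1\le p\le\infty$. Assume that either
\begin{enumerate}
\item[\rm(a)] $0<\epsilon\le\epsilon_0$, or
\item[\rm(b)] $p=\infty$ and $0<\epsilon\le\epsilon_0r$.
\end{enumerate}
Put $k=r^2/\epsilon^2$. Then, with absolute implied constants,
$$
\log N_\epsilon(C_2(r),d_p)\asymp
\begin{cases}
k\log\dfrac{eN}k\,\min\left\{p,\ \log\dfrac{eN}k,\ \log\dfrac{eN}{r^2}\right\},&k\le N,\\[3mm]
N\log\dfrac{ek}N,&k\ge N.
\end{cases}
$$
The upper bound holds for every $p$ and all $0<\epsilon\le r$.
\end{theorem}

For $\epsilon\le1$ we have $k\ge r^2$, so the last entry of the minimum can be dropped, and we recover \eqref{new}. For $p=\infty$ and $\epsilon\ge1$ the last entry is the smallest, and we recover \eqref{new-large}.

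\begin{proof}
Write $\beta=\log(e+N/k)$ and $\beta_r=\log(eN/r^2)$. If $k\le N$, then $\beta\asymp\log(eN/k)$. If $k\ge N$, then $1\le\beta\le2$.

We begin with the upper bound. Recall that $H_p\le H_\infty$. For $k\le N$, insert the first bound of \eqref{multisets} into \eqref{up1}, \eqref{up2} and \eqref{up3}. The result is
$$
H_p(r,\epsilon)\le Ck\beta\min\{p,\beta,\beta_r\}.
$$
For $k\ge N$, insert the second bound of \eqref{multisets} into \eqref{up2}. This gives $H_p(r,\epsilon)\le CN\log(ek/N)$.

We turn to the lower bound. Lemma \ref{volume} settles the range $k\ge225N$, so assume $k\le225N$. With the convention $\lfloor\infty\rfloor=\infty$, define the positive integer
$$
q=
\begin{cases}
\min\{\lfloor p\rfloor,\lceil\beta/20\rceil\}&\text{in case (a)},\\
\min\{\lceil\beta_r/20\rceil,\lceil\beta/20\rceil\}&\text{in case (b)}.
\end{cases}
$$
If both cases apply, either may be used. It is enough to prove
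\begin{equation}\label{goal}
H_p(r,\epsilon)\ge c\,qk\beta.
\end{equation}
Indeed, $q\ge\min\{p,\beta,\beta_r\}/20$, which gives the assertion for $k\le N$. For $N\le k\le225N$, the right side of \eqref{goal} is at least $cN$, which is the asserted order.

Let $C_0$ be the constant of Lemma \ref{greedy}, and set
$$
\gamma=\frac1{700e^8C_0},\qquad\epsilon_0=\sqrt{\gamma/2},\qquad K=\lfloor\gamma qk\rfloor,\qquad B=24^q.
$$
In both cases $\gamma k\ge2$, so $K\ge\gamma qk/2\ge q$. In case (a) we have $\gamma k\ge2r^2$, and hence also $K\ge r^2$. Since $k\le225N$ and $q\le1+\beta/20$,
$$
e^\beta\le\frac{700N}k,\qquad qB^2\le e^{8q}\le e^8e^{2\beta/5}.
$$
It follows that
$$
\frac NK\ge\frac N{\gamma qk}\ge\frac{e^\beta}{700\gamma q}\ge C_0B^2e^{3\beta/5}.
$$
Thus Lemma \ref{greedy} applies. It provides $F_1,\dots,F_n$ and $w_1,\dots,w_n$ with
\begin{equation}\label{size}
\log n\ge\frac35c_0K\beta\ge c\,qk\beta.
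\end{equation}
From these we construct vectors $a^{(1)},\dots,a^{(n)}\in Q(r)$ such that
\begin{equation}\label{separation}
\|Ta^{(j)}-Ta^{(l)}\|_{L^p}\ge\frac r{144}\sqrt{q/K}\qquad(j\ne l).
\end{equation}

In case (a), define $a^{(j)}$ by $Ta^{(j)}=(r/K)F_j$. Then $\|a^{(j)}\|_1=r$ and $\|a^{(j)}\|_\infty=r/K\le1/r$. Since $q\le p$, inequality \eqref{separation} follows from \eqref{sepF}.

In case (b), we use the densities as Fourier coefficients:
$$
a^{(j)}_m=\frac r{24N}\,w_j(m).
$$
We have $24^{q-1}\le N/r^2$. This is clear for $q=1$, and for $q\ge2$ it follows from
$$
\log(N/r^2)=\beta_r-1\ge20(q-1)-1\ge19(q-1).
$$
Hence $\|a^{(j)}\|_\infty\le24^{q-1}r/N\le1/r$, while $\|a^{(j)}\|_1=r/24$. Since $\chi_m(x)=\chi_x(m)$, we have $Ta^{(j)}=(r/24)\widetilde w_j$. Now \eqref{separation} follows from \eqref{sepw}.

Because $K\le\gamma qk$ and $\gamma<576^{-2}$, the right side of \eqref{separation} is at least $\epsilon/(144\sqrt\gamma)>4\epsilon$. A ball of radius $2\epsilon$ therefore contains at most one of the vectors $a^{(j)}$. Lemma \ref{differences} gives $2H_p(r,\epsilon)\ge\log n$, and \eqref{goal} follows from \eqref{size}.
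\end{proof}

\section{Consequences of the entropy bounds}\label{consequences}

Let $W_N=\{Ta:\|a\|_1\le1\}$ be the unit ball of the Wiener algebra of $\Z_N$. The following statement shows that the Maurey--Carl estimate is sharp for the Fourier matrix, including its dependence on $p$.

\begin{corollary}\label{wiener}
For $1\le p\le\infty$ and $N^{-1/2}\le\epsilon\le\epsilon_0$,
$$
\log N_\epsilon(W_N,L^p)\asymp\frac{\log(eN\epsilon^2)}{\epsilon^2}\,\min\{p,\log(eN\epsilon^2)\}.
$$
\end{corollary}

\begin{proof}
We have $W_N=TQ(1)$. The lower bound follows from \eqref{size} and \eqref{separation} in case (a) with $r=1$. By Lemma \ref{differences}, $\log N_\epsilon(W_N,L^p)\le2H_p(1,\epsilon/4)$, and Theorem \ref{main} gives the upper bound.
\end{proof}

Theorem \ref{main} and Corollary \ref{wiener} remain true, with the same constants, when $(\chi_m(x))$ is replaced by any $N\times N$ matrix with unimodular entries and orthogonal columns. The only further property used above was the symmetry $\chi_m(x)=\chi_x(m)$ in case (b). For a general matrix, one applies Lemma \ref{greedy} to the transpose at that step. In particular, the order of the entropy is the same on all abelian groups with $N$ elements.

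The bounds also show the limits of the sampling criterion in \cite[Theorem 5.1]{IHKV}. For distortion $\delta\in(0,1)$, that criterion asks for at least $Cr^4\delta^{-2}H_2(r,\epsilon)$ samples, where $\epsilon=\delta/(16r\sqrt N)$. At this scale $k=256r^4N/\delta^2$. Lemma \ref{volume} and the upper bound in Theorem \ref{main} give
$$
H_2(r,\epsilon)\asymp N\log(2r/\delta).
$$
No entropy estimate can therefore make that criterion yield $o(N)$ samples. Such sample counts require other arguments, as in \cite{RV,BIK}.

\section{Conclusion and future work}

At scale $\epsilon$, a Fourier-ratio layer has effective dimension $k=r^2/\epsilon^2$ until $k$ reaches $N$. Each dimension costs one logarithm in mean square and two in the uniform norm. For small $\epsilon$, the cost grows linearly in $p$ between these extremes. We close with two questions that the argument does not settle.

\begin{enumerate}
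\item \textbf{Large scales for finite $p$.} For $2<p<\infty$, the $d_p$-diameter of $C_2(r)$ grows with $r$. Theorem \ref{main} gives the order of the entropy only for $\epsilon\le\epsilon_0$. What is the order at larger scales, and does it depend on the group?

\item \textbf{Leading constants.} For fixed $r$ and fixed small $\epsilon$, does $H_\infty(r,\epsilon)/\log^2N$ converge as $N\to\infty$? If so, is the limit the same for $\Z_N$ and for ${\mathbb F}_2^n$ with $N=2^n$?
\end{enumerate}

\end{document}
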